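# Tight Generalization Bounds for Learning Random Walks to Rank Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

NetRank learns a Pagerank-style flow from $m$ pairwise preferences, using a KL regularizer of weight $\lambda$. Agarwal and Chakrabarti (2007) bounded its generalization gap through uniform stability, an approach whose sharpest form contains the term $\ln(1/\delta)/(\lambda m)$. We show that this term can be replaced by $R/(\lambda m)$, where $R$ is the true risk, and also by $\sqrt{R\ln(e/R)/m}$, however small $\lambda$ is. A matching lower bound then determines the worst-case gap, up to constants, jointly in $m$, $\lambda$, $\delta$ and $R$. In particular, NetRank achieves a $1/m$ rate at low training loss, although its loss is not smooth and the graph may be arbitrarily large. The main tool is a PAC-Bayes inequality for deterministic node scores. The same method bounds the probability of an inverted pair when an additive margin is used.

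## 1. Introduction

The nodes of a directed graph are often ranked by the stationary distribution of a random walk (Brin & Page, 1998). NetRank (Agarwal et al., 2006) fits such a walk to preference pairs. It represents the walk as a flow on the edges, and trades a ranking loss against $\lambda$ times the KL divergence from the Pagerank flow.

We ask how far the true risk $R$ of the learned flow can exceed its empirical risk $R_{\rm emp}$ on $m$ iid pairs. Two kinds of answer are available. Throughout, $\delta$ is the failure probability and $L=\ln(e/\delta)$.

**Stability bounds:** Agarwal and Chakrabarti (2007) showed that NetRank has uniform stability $O(1/(\lambda m))$ in the sense of Bousquet and Elisseeff (2002). Their main result, Theorem 4, is

$$R\le R_{\rm emp}+\frac{4\ln2}{\lambda m}+\Big(\frac{8\ln 2}{\lambda}+1\Big)\sqrt{\frac{\ln(1/\delta)}{2m}}.\tag{1}$$

The passage from stability to generalization was later sharpened by Feldman and Vondrák (2019), Bousquet et al. (2020), and Nguyen-Cung and Nguyen (2026a). The last of these bounds is optimal for general stable algorithms (Dewasurendra, 2026). The strongest version we know also accounts for the variance of the loss (Nguyen-Cung & Nguyen, 2026b). For NetRank it gives

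$$R-R_{\rm emp}=O\Big(\frac{L}{\lambda m}+\sqrt{\frac{RL}{m}}+\frac Lm\Big).\tag{2}$$

**Uniform bounds:** The loss is a Lipschitz function of a difference of two scores, and the score vector lies in the Euclidean unit ball. Rademacher complexity (Bartlett & Mendelson, 2002) therefore gives, for all flows,

$$R-R_{\rm emp}=O\big(\sqrt{L/m}\big).\tag{3}$$

Such norm-based bounds improve at small risk when the loss is smooth, but not for general Lipschitz losses (Srebro et al., 2010). The ranking loss is not smooth.

**Our contributions:** In Section 4 we prove that, on every graph, NetRank satisfies

$$R\le R_{\rm emp}+\frac{18R}{\lambda m}+2\sqrt{\frac{R\ln(11/\delta)}{m}}.$$

We also prove a bound that does not involve $\lambda$. Together they give $R-R_{\rm emp}=O(\Gamma(R))$, where

$$\Gamma(r)=\min\left\{r,\ \ \min\Big\{\frac{r}{\lambda m},\sqrt{\frac{r\ln(e/r)}{m}}\Big\}+\sqrt{\frac{rL}{m}}\right\}.\tag{4}$$

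For any fixed teleport probability, we show that NetRank attains this order for all $m$, $\lambda$ and $r$, and all $\delta\le1/32$. Section 3 develops the main tool, and Section 5 applies it to the 0-1 ranking loss.

**Benefits:** The order of (4) is never worse than that of (2) or (3), and the gain comes when $R$ is small. This is the usual situation on a large graph, because the scores sum to at most one and $R$ is at most the top score. For example, at $\lambda=R=m^{-1/2}$ and fixed $\delta$, bounds (2) and (3) are of the same order as $R$ itself, whereas (4) is of order $m^{-3/4}$. When some flow has zero risk, the guaranteed rate improves from $m^{-1/2}$ to $m^{-1}$ (Corollary 8).

## 2. Preliminaries and previous work

Let $G=(V,E)$ be a finite directed graph without dead ends. Self-loops are allowed. Fix $\alpha\in(0,1)$. Add a dummy node $d$, with edges to and from every node, to get $(\hat V,\hat E)$. From $v\in V$, the reference walk follows a uniformly chosen out-edge in $E$ with probability $\alpha$, and otherwise moves to $d$. From $d$ it moves to a uniform node of $V$. Let $\pi$ be its stationary distribution, and let $q_{uv}>0$ be the stationary probability of traversing $(u,v)\in\hat E$.

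A *flow* is a probability distribution $p$ on $\hat E$ such that

$$\phi(v):=\sum_up_{uv}=\sum_up_{vu}\quad(v\in\hat V),\qquad p_{vd}=(1-\alpha)\phi(v)\quad(v\in V).$$

We have written the teleport constraint in the form that $q$ satisfies. Its exact form matters only for our lower bound. We call $\phi$ the *scores* of $p$, and $M=\max_{v\in V}\phi(v)\in(0,1]$ its *top score*.

A pair $(u,v)\in V\times V$ stands for the preference $u\prec v$, and has loss $\ell_{\rm rank}(p,u,v)=(\phi(u)-\phi(v))_+$. The sample $S$ consists of $m$ iid pairs from an arbitrary distribution $P$. The expected loss is $R(p)$. The average loss on $S$ is $R_S(p)$, also written $R_{\rm emp}$. For $\lambda>0$, NetRank returns the flow minimizing

$$J_S(p)=R_S(p)+\lambda\,{\rm KL}(p\|q).\tag{KL}$$

The minimizer exists and is unique, by compactness and strict convexity. We use natural logarithms; another base only rescales $\lambda$.

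For nonnegative vectors $f,\psi$ on $V$, put

$$K(f\|\psi)=\sum_{v\in V}\Big(f(v)\ln\frac{f(v)}{\psi(v)}-f(v)+\psi(v)\Big).$$

Every summand is nonnegative. Suppose flows $p,p'$ have scores $\phi,\phi'$. Adding the summand for $d$ and applying data processing gives

$$K(\phi\|\phi')\le{\rm KL}(p\|p').\tag{5}$$

We use two standard inequalities (Boucheron et al., 2013, Chapter 2). Let $\hat\mu$ be the average of $m$ iid variables in $[0,B]$ with mean $\mu$. For $x\ge0$, each of the following fails with probability at most $e^{-x}$:

$$\mu-\hat\mu\le\sqrt{2B\mu x/m},\qquad \hat\mu-\mu\le\sqrt{2B\mu x/m}+Bx/(3m).\tag{6}$$

The closest methods to ours are PAC-Bayesian. They give risk-dependent bounds when the loss is *linear* in the learned distribution (McAllester, 2003). In that case, and without constraints, KL regularization produces a Gibbs posterior, which can be analyzed with localized priors (Catoni, 2007; Rivasplata et al., 2020). Here the loss is nonlinear and the flow is constrained.

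We borrow three ideas: localization, training a prior on separate data (Ambroladze et al., 2006), and obtaining tail bounds from independent runs of an algorithm (Bassily et al., 2016). The ingredients we believe to be new are the level-dependent prior of Lemma 4 and the comparison of two failing runs in Section 4.1.

## 3. Cut-KL correspondence

For $A\subseteq V$, let $c(A)$ and $\hat c(A)$ be the probability and the sample frequency of the directed cut $A\times(V\setminus A)$. We start from the familiar level-set formula for cuts (Lovász, 1983).

**Fact 1.** *Let $A_t=\{v\in V:\phi(v)>t\}$. Then*

$$R=\int_0^Mc(A_t)\,dt,\qquad R_{\rm emp}=\int_0^M\hat c(A_t)\,dt,\qquad\int_0^M|A_t|\,dt\le1.$$

*Proof.* The pair $(u,v)$ lies in the cut of $A_t$ exactly when $\phi(v)\le t<\phi(u)$. The last integral equals $\sum_{v\in V}\phi(v)$. □

We next show that KL divergence controls the deviations of all these cuts together. For $a>1$, let $\tau_a=2a/(a^2-1)$.

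**Theorem 2.** *Fix $a>1$, $\delta\in(0,1)$ and a flow $p'$. With probability at least $1-\delta$, every flow $p$ with ${\rm KL}(p\|p')<\infty$ satisfies*

$$R\le R_{\rm emp}+\sqrt{\frac{2R}{m}\Big(a\,{\rm KL}(p\|p')+\tau_a+M\ln\frac{e^2}{M\delta}\Big)}.$$

The proof uses two lemmas. The first is an integrated form of the Occam bound (Blumer et al., 1987), in which the prior may change with the level.

**Lemma 3.** *Let $\mathcal H$ be finite, and let each $h\in\mathcal H$ label a set of pairs with probability $c(h)$ and sample frequency $\hat c(h)$. Fix distributions $\nu_t$ on $\mathcal H$, continuous in $t\in(0,1]$. With probability at least $1-\delta$, the following holds for all $M\in(0,1]$ and all piecewise constant paths $(h_t)_{0<t<M}$ with $\nu_t(h_t)>0$. Writing $r=\int_0^Mc(h_t)\,dt$,*

$$r-\int_0^M\hat c(h_t)\,dt\le\sqrt{\frac{2r}{m}\Big(\int_0^M\ln\frac1{\nu_t(h_t)}\,dt+M\ln\frac{e^2}{M\delta}\Big)}.$$

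*Proof.* Let $X(h)=m(c(h)-\hat c(h))_+^2/(2c(h))$, with $X(h)=0$ if $c(h)=0$. By (6), $\Pr(X(h)>x)\le e^{-x}$. A union bound shows that $Y_t=\max_h\{X(h)+\ln\nu_t(h)\}$ satisfies $\Pr(Y_t>y)\le e^{-y}$ for $y\ge0$. Hence $\mathbb E(Y_t-y)_+\le e^{-y}$, and

$$W=\int_0^1\Big(Y_t-\ln\frac1{t\delta}\Big)_+\frac{dt}{t}$$

has mean at most $\delta$. So $W\le1$ with probability at least $1-\delta$. On that event, for every $M$,

$$\int_0^MY_t\,dt\le\int_0^M\ln\frac1{t\delta}\,dt+MW\le M\ln\frac{e^2}{M\delta}.$$

By Cauchy–Schwarz, the left side of the lemma is at most $\big(\frac{2r}m\int_0^MX(h_t)\,dt\big)^{1/2}$. Now use $X(h_t)\le Y_t+\ln(1/\nu_t(h_t))$. □

Given a nonnegative vector $\psi$ on $V$ and a level $t>0$, define a distribution on subsets of $V$ by

$$\nu^\psi_t(A)=\frac{\prod_{v\in A}(\psi(v)/t)^a}{\prod_{v\in V}\big(1+(\psi(v)/t)^a\big)}.$$

This is a noisy version of the level set $\{\psi>t\}$.

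**Lemma 4.** *For every nonnegative $f$ on $V$ with $K(f\|\psi)<\infty$,*

$$\int_0^\infty\ln\frac1{\nu_t^\psi(\{f>t\})}\,dt\le aK(f\|\psi)+\tau_a\|\psi\|_1.$$

*Proof.* Nodes with $\psi(v)=0$ have $f(v)=0$ and contribute nothing. Any other node contributes

$$a\int_0^{f(v)}\ln\frac t{\psi(v)}\,dt+\psi(v)\int_0^\infty\ln(1+s^{-a})\,ds.$$

The first term equals $a\big(f(v)\ln\frac{f(v)}{\psi(v)}-f(v)\big)$. The last integrand is at most $a\ln(1/s)+s^a$ on $(0,1)$, and at most $s^{-a}$ on $(1,\infty)$. Its integral is therefore at most $a+\frac1{a+1}+\frac1{a-1}=a+\tau_a$. Sum over $v$. □

*Proof of Theorem 2.* Let $\psi$ be the scores of $p'$ restricted to $V$, so that $\|\psi\|_1\le1$. Apply Lemma 3 to cuts, with $\nu_t=\nu_t^\psi$ and $h_t=A_t$. Fact 1 identifies the two risks. The integrand in Lemma 4 is nonnegative, so that lemma and (5) bound its integral over $(0,M)$ by $a\,{\rm KL}(p\|p')+\tau_a$. □

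## 4. Regularization and generalization

We state two upper bounds and a lower bound. The first upper bound is specific to NetRank.

**Theorem 5.** *Fix any graph, any $P$, and any $m\ge1$, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the minimizer of* (KL) *satisfies*

$$R\le R_{\rm emp}+\frac{18R}{\lambda m}+2\sqrt{\frac{R\ln(11/\delta)}m}.\tag{7}$$

*More generally, for each fixed $a>1$, with probability at least $1-\delta$ it satisfies*

$$R\le R_{\rm emp}+\frac{9aR}{\lambda m}+\sqrt{\frac{2R}m\Big(\tau_a+M\ln\frac{4e^2}{M\delta^2}\Big)}.\tag{8}$$

In (8) the price of confidence is scaled by the observed top score $M$. The second upper bound needs no regularization.

**Theorem 6.** *There is an absolute constant $C$ such that, for any graph, $P$, $m$ and $\delta$, with probability at least $1-\delta$ all flows satisfy*

$$R\le R_{\rm emp}+C\sqrt{\frac{R\,\big(\ln(eM/R)+ML\big)}m}.$$

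*The last term is read as zero when $R=0$.*

Apply both theorems with $\delta/2$, and use $M\le1$ and $R_{\rm emp}\ge0$. This shows that NetRank has $R-R_{\rm emp}=O(\Gamma(R))$ with probability at least $1-\delta$, with an absolute constant. Since $\Gamma$ is nondecreasing, the next result shows that this order is optimal.

**Theorem 7.** *There is an absolute constant $c_0>0$ with the following property. Let $\alpha\in(0,1)$, $m\ge1$, $\lambda>0$, $r\in(0,1]$ and $0<\delta\le1/32$. There are a graph with all outdegrees equal to one and a distribution $P$ for which the minimizer of* (KL) *has $R\le r$ almost surely, and*

$$\Pr\big(R-R_{\rm emp}\ge c_0\,\alpha^2\,\Gamma(r)\big)>\delta.$$

The upper bounds have simple consequences at low training loss.

**Corollary 8.** *Each of the following holds with probability at least $1-\delta$.*

1. *If $\lambda\ge72/m$, NetRank has $R\le2R_{\rm emp}+8\ln(11/\delta)/m$.*
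2. *If $\lambda=72/m$ and some flow $p^*$ has zero risk, NetRank has $R\le\big(144\,{\rm KL}(p^*\|q)+8\ln(11/\delta)\big)/m$.*
3. *All flows have $R\le2R_{\rm emp}+O(\ln(em/\delta)/m)$.*

*Proof.* For part 1, use $18R/(\lambda m)\le R/4$ and $2\sqrt{Rx}\le R/4+4x$ in (7). For part 2, note that $R_{\rm emp}\le J_S(p^*)=\lambda\,{\rm KL}(p^*\|q)$ almost surely. Part 3 is trivial if $R\le1/m$. Otherwise $\ln(eM/R)\le\ln(em)$, and we use $\sqrt{Rx}\le(R+x)/2$ in Theorem 6. □

### 4.1. $p$ minimizing the regularized risk

We will apply Theorem 2 with a flow $p'$ learned from an independent sample. The divergence between the two learned flows is controlled by a form of the standard three-point inequality (Chen & Teboulle, 1993).

**Lemma 9.** *If $p$ minimizes $J_S$ and $p'$ minimizes $J_{S'}$, then*

$$\lambda\,{\rm KL}(p\|p')\le R_{S'}(p)-R_S(p)+R_S(p')-R_{S'}(p').$$

*Proof.* For $s\in(0,1)$, the mixture $p_s=sp+(1-s)p'$ is a flow, and

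$$s\,{\rm KL}(p\|q)+(1-s){\rm KL}(p'\|q)-{\rm KL}(p_s\|q)=s\,{\rm KL}(p\|p_s)+(1-s){\rm KL}(p'\|p_s).$$

Since $R_{S'}$ is convex,

$$J_{S'}(p')\le J_{S'}(p_s)\le sJ_{S'}(p)+(1-s)J_{S'}(p')-\lambda s\,{\rm KL}(p\|p_s).$$

Rearrange, divide by $s$ and let $s\to0$. This gives $\lambda\,{\rm KL}(p\|p')\le J_{S'}(p)-J_{S'}(p')$. Adding $0\le J_S(p')-J_S(p)$ cancels the regularizers. □

The right side involves the gaps of both runs. We will bound the larger gap, using the other run as the prior. This avoids any union bound over the possible sizes of $R$.

*Proof of Theorem 5.* Put $\eta=\delta^2/4$. For the flow $p$ learned from $S$, define

$$\Delta=R-R_{\rm emp},\qquad H=\tau_a+M\ln\frac{e^2}{M\eta},\qquad\sigma=\sqrt{2RH/m}.$$

Say that $S$ *fails* if $\Delta>9aR/(\lambda m)+\sigma$. Suppose, contrary to (8), that this has probability greater than $\delta$.

Let $S'$ be an independent copy of $S$, and mark its quantities with primes. Consider four events:

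- the conclusion of Theorem 2 holds on $S$, with prior flow $p'$ and failure probability $\eta$;
- the same holds on $S'$, with prior flow $p$;
- $R_{S'}(p)-R(p)\le\sigma+H/(3m)$;
- $R_S(p')-R(p')\le\sigma'+H'/(3m)$.

Each has probability at least $1-\eta$. For the first two, condition on the sample that defines the prior. For the third, condition on $S$ and apply (6) with $B=M$, noting that $M\ln(1/\eta)\le H$. The fourth is symmetric.

Both samples fail with probability greater than $\delta^2=4\eta$. So there is an outcome $(S,S')$ in which both fail and all four events hold. Fix such an outcome. By symmetry we may assume $\Delta\ge\Delta'$.

Failure of $S$ gives $R\ge\Delta>\sigma$. Thus $R>0$, and $H/m=\sigma^2/(2R)\le\sigma/2$. The third event now yields

$$R_{S'}(p)-R_S(p)\le\tfrac76\sigma+\Delta\le\tfrac{13}6\Delta.$$

In the same way, $R_S(p')-R_{S'}(p')\le\frac{13}6\Delta'$. Lemma 9 therefore gives ${\rm KL}(p\|p')\le13\Delta/(3\lambda)$. By the first event and $\sigma<\Delta$,

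$$\Delta^2\le\frac{2aR}m\,{\rm KL}(p\|p')+\sigma^2\le\Delta\Big(\frac{26\,aR}{3\lambda m}+\sigma\Big).$$

Dividing by $\Delta$ contradicts the failure of $S$. This proves (8).

For (7), take $a=2$. The quantity $H$ increases with $M\in(0,1]$, so $H\le\frac43+\ln(4e^2/\delta^2)\le2\ln(11/\delta)$. □

### 4.2. Arbitrary $p$

We quote the relative approximation theorem of Li et al. (2001).

**Lemma 10.** *There is an absolute constant $C_0$ such that the following holds. Consider a family of subsets of a finite probability space, with VC dimension at most $k\ge1$. Let $\nu\in(0,\frac12]$, $\eta\in(0,1)$ and $\epsilon>0$ satisfy*

$$m\ge\frac{C_0}{\epsilon^2\nu}\Big(k\ln\frac1\nu+\ln\frac1\eta\Big).$$

*Then, with probability at least $1-\eta$ over $m$ iid draws, the probability $c$ and the frequency $\hat c$ of every member satisfy $|c-\hat c|\le\epsilon(\nu+c+\hat c)$.*

For $\epsilon\ge1$ the conclusion is trivial.

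*Proof of Theorem 6.* The cuts of sets with $|A|\le k$ have VC dimension less than $5k$. Indeed, $5k$ pairs involve at most $10k$ nodes, so these cuts induce at most $\sum_{i\le k}\binom{10k}i\le(10e)^k<2^{5k}$ patterns on them.

For all integers $j,k\ge1$, apply Lemma 10 to this family with

$$\nu=2^{-j},\qquad\eta=\delta2^{-j-k},\qquad\epsilon^2=C_02^j(5kj+L)/m.$$

This is allowed because $(5kj+j+k)\ln2\le5kj$. All the conclusions hold together with probability at least $1-\delta$.

On this event, consider any $A$ with $c=c(A)>\hat c(A)$. Take $k=|A|$, and choose $j$ with $2^{-j}<c\le2^{1-j}$. Then $c-\hat c(A)\le3c\epsilon$, while $2^j\le2/c$ and $j\le2\ln(e/c)$. So, for an absolute constant $C_1$ and every $A$,

$$c(A)-\hat c(A)\le\frac{C_1}{\sqrt m}\Big(\sqrt{|A|\,c(A)\ln(e/c(A))}+\sqrt{c(A)L}\Big).$$

Set $A=A_t$ and integrate over $(0,M)$. By Fact 1 and Cauchy–Schwarz,

$$R-R_{\rm emp}\le\frac{C_1}{\sqrt m}\left(\Big(\int_0^Mc(A_t)\ln\frac e{c(A_t)}\,dt\Big)^{1/2}+\sqrt{RML}\right).$$

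The function $x\ln(e/x)$ is concave, so the remaining integral is at most $R\ln(eM/R)$. □

### 4.3. Graphs on which the bounds are attained

We first show that NetRank on a union of large stars behaves like exponential weighting of the stars. Put $b=\alpha/(2-\alpha)\in[\alpha/2,1]$ and $\theta=1/(\lambda m)$.

**Lemma 11.** *Fix $\alpha,m,\lambda$, an integer $N\ge1$, $s\in(0,1/N]$ and $\epsilon>0$. There are a graph with all outdegrees one, and a distribution giving probability $s$ to each of $N$ distinct pairs $z_1,\dots,z_N$, with the following property. Let $n_j$ count the occurrences of $z_j$ in $S$, and let $g_j=e^{-b\theta n_j}/\sum_ie^{-b\theta n_i}$. Then the minimizer of* (KL) *almost surely satisfies*

$$|R-bs|\le\epsilon,\qquad\Big|R_{\rm emp}-\frac bm\sum_jg_jn_j\Big|\le\epsilon.$$

*Proof.* Take $N$ disjoint stars of equal size. Star $j$ has a hub $h_j$ with a self-loop, and at least two leaves, each pointing to $h_j$. Let $z_j=(h_j,l_j)$, where $l_j$ is one of these leaves. Put the remaining probability $1-Ns$ on a pair $z_0$ of distinct leaves of the first star.

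Let $E_j$ be the set of edges of $\hat E$ that touch star $j$. These sets partition $\hat E$, and $q(E_j)=1/N$. For a flow $p$, put $w_j=p(E_j)$.

Suppose star $j$ has total score $T_j$. By balance, it receives $(1-\alpha)T_j$ from $d$, so $w_j=(2-\alpha)T_j$. Its internal flow $\alpha T_j$ all enters the hub. Hence

$$\phi(h_j)=bw_j+p_{dh_j},\qquad\phi(l)=p_{dl}\ \text{ for every leaf }l.\tag{9}$$

Now let $p$ be the minimizer. We have $\lambda\,{\rm KL}(p\|q)\le J_S(q)\le1$ and $q_{dv}\le1/|V|$. Data processing gives ${\rm KL}(p\|q)\ge p_{dv}\ln(1/q_{dv})-\ln2$. Therefore, for all $v$,

$$p_{dv}\le\xi:=\frac{1/\lambda+\ln2}{\ln|V|}.$$

By (9), the loss on $z_j$ is within $\xi$ of $bw_j$, and the loss on $z_0$ is at most $\xi$. So $|R-bs|\le\xi$, and $R_{\rm emp}$ is within $\xi$ of $\frac bm\sum_jw_jn_j$.

It remains to compare $w$ with $g$. Define

$$\Phi(w)=\frac bm\sum_jw_jn_j+\lambda\sum_jw_j\ln(Nw_j).$$

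Direct substitution shows that $\Phi(w)-\Phi(g)=\lambda\,{\rm KL}(w\|g)$. The preceding estimate and data processing give $J_S(p)\ge\Phi(w)-\xi$.

Multiplying $q$ by $Ng_j$ on each $E_j$ produces a flow. In this flow all nodes of a star receive the same amount from $d$, so by (9) its objective is exactly $\Phi(g)$. Optimality of $p$ now gives ${\rm KL}(w\|g)\le\xi/\lambda$. By Pinsker's inequality, $\|w-g\|_1\le\sqrt{2\xi/\lambda}$. Take the stars large enough that $\xi+\sqrt{2\xi/\lambda}\le\epsilon$. □

We also need a binomial estimate. If $n\sim{\rm Bin}(m,s)$ with $s\le\frac12$, and $\mu=ms$, then

$$\mathbb Ee^{\beta(\mu-n)}\le e^{\mu\beta^2/2}\quad(\beta\ge0),\qquad\mathbb Ee^{\beta(\mu-n)}\ge e^{\mu\beta^2/11}\quad(0\le\beta\le1).\tag{10}$$

To see this, note that the logarithm of the expectation vanishes at $\beta=0$, as does its derivative. Its second derivative is $ms_\beta(1-s_\beta)$, where $s_\beta=se^{-\beta}/(1-s+se^{-\beta})\in[se^{-\beta},s]$. This is at most $\mu$, and is at least $\mu/(2e)$ when $\beta\le1$.

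*Proof of Theorem 7.* We have $\Gamma(r)\le\Gamma_1+\Gamma_2$, where

$$\Gamma_1=\min\big\{r,\sqrt{rL/m}\big\},\qquad\Gamma_2=\min\big\{r,\ \theta r,\ \sqrt{r\ln(e/r)/m}\big\}.$$

We use Lemma 11 with $s\le r/2$ and $\epsilon\le r/2$, so that $R\le r$. Writing $\mu=ms$ and $U=\sum_jg_j(\mu-n_j)$, we have

$$R-R_{\rm emp}\ge bU/m-2\epsilon.\tag{11}$$

*One star.* Take $N=1$ and $s=r/2$, so that $U=\mu-n_1$. Let $\beta=\min\{1,\sqrt{L/(8\mu)}\}$. Then $s\beta\ge\Gamma_1/4$. We claim that $U\ge\mu\beta/92$ with probability greater than $\delta$. There are three cases.

- Suppose $\mu\beta^2\ge16$. By (10) and the Paley–Zygmund inequality, $e^{\beta U}\ge\frac12e^{\mu\beta^2/11}$ with probability at least $\frac14e^{-2\mu\beta^2}\ge\frac14(\delta/e)^{1/4}>\delta$. On this event $U\ge\mu\beta/22$.
- Suppose $\mu\le2$. Then $U=\mu$ with probability $(1-s)^m\ge4^{-\mu}\ge1/16$.
- Suppose $\mu>2$ and $\mu\beta^2<16$. Here $\omega^2:=\mathbb EU^2\ge\mu/2>1$, and $\mathbb EU^4\le3\omega^4+\omega^2\le4\omega^4$. Hölder's inequality gives $\mathbb E|U|\ge\omega/2$. Since $U$ is centered, $\mathbb EU_+\ge\omega/4$. By Paley–Zygmund, $U\ge\omega/16\ge\mu\beta/92$ with probability at least $9/256>1/32$.

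Thus one star gives $U/m\ge\Gamma_1/368$ with probability greater than $\delta$.

*Many stars.* Now take $N=\lceil3/r\rceil$ and $s=1/N\in[r/4,r/3]$. Let

$$\beta=\min\big\{1,\ b\theta,\ \sqrt{\ln N/(2\mu)}\big\}.$$

Then $s\beta\ge b\Gamma_2/4$. If $\mu\beta^2<16$, we also have $s\beta\le\min\{s,4\sqrt{s/m}\}\le4\Gamma_1$. In that case $\Gamma_1\ge b\Gamma_2/16$, and the one-star construction suffices.

Assume therefore that $\mu\beta^2\ge16$, and put $Z(x)=\frac1N\sum_je^{x(\mu-n_j)}$. The summands of $Z(\beta)$ have nonpositive covariances. Indeed, for $i\ne j$ and $y=s(1-e^{-\beta})$,

$$\mathbb Ee^{-\beta(n_i+n_j)}=(1-2y)^m\le(1-y)^{2m}=\mathbb Ee^{-\beta n_i}\,\mathbb Ee^{-\beta n_j}.$$

By (10), ${\rm Var}\,Z(\beta)\le e^{2\mu\beta^2}/N\le1$. Chebyshev's inequality shows that, with probability at least $3/4$,

$$Z(\beta)\ge e^{\mu\beta^2/11}-2\ge e^{\mu\beta^2/22}.$$

The function $\ln Z$ is convex and vanishes at zero, and its derivative at $b\theta\ge\beta$ is $U$. On this event, therefore, $U\ge\ln Z(\beta)/\beta\ge\mu\beta/22$. Hence $U/m\ge b\Gamma_2/88$.

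In all cases, one of the two constructions makes $U/m$ at least an absolute constant times $b\max\{\Gamma_1,\Gamma_2\}\ge b\,\Gamma(r)/2$, with probability greater than $\delta$. Take $\epsilon$ small enough in (11), and use $b\ge\alpha/2$. □

**Comparison with degree constraints:** Agarwal and Chakrabarti (2007, Section 4.2) argued from examples that small outdegree alone does not prevent overfitting. Theorem 7 makes this quantitative: the worst order of the gap already occurs at outdegree one.

## 5. Additive margin and inverted pairs

A small value of $\ell_{\rm rank}$ does not imply that few pairs are inverted. For this reason, Agarwal and Chakrabarti (2007) also allow scaled scores $f=F\phi$ with $1\le F\le\kappa$, and use the hinge loss $(1+f(u)-f(v))_+$. Their Theorem 10 bounds the gap for this loss. That bound is polynomial in $1/\delta$, and for $\kappa>1$ it does not tend to zero as $m$ grows.

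We work with the clipped loss $\min\{1,(1+f(u)-f(v))_+\}$, which lies between the 0-1 loss and the hinge loss. Write $R^\circ$ and $R^\circ_{\rm emp}$ for its true and empirical risks, and $R^{\rm hinge}_{\rm emp}$ for the empirical hinge risk.

**Theorem 12.** *Fix $\kappa\ge1$ and $\delta\in(0,1)$. For a flow $p$, put $T=2\kappa\big({\rm KL}(p\|q)+2\big)+\ln(e^2/\delta)$. With probability at least $1-\delta$, for all flows $p$ and all $F\in[1,\kappa]$,*

$$R^\circ\le R^\circ_{\rm emp}+\sqrt{2R^\circ T/m}.$$

*Consequently,*

$$\Pr_{(u,v)\sim P}\big(\phi(u)\ge\phi(v)\big)\le2R^{\rm hinge}_{\rm emp}+\frac{2T}m.$$

*Proof.* Let $I=\lceil\kappa\rceil$, and let $\mathcal H$ consist of all sequences $h=(A^0,\dots,A^{I-1})$ of subsets of $V$. Let $h$ label the pairs $(u,v)$ for which no $A^i$ contains $v$ without $u$. With $a=2$, define

$$\nu_t(h)=\prod_{i<I}\nu^{\kappa\pi}_{t+i}(A^i),\qquad h_t=\big(\{f>t+i\}\big)_{i<I}.$$

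A pair is outside the set labeled by $h_t$ exactly when some $t+i$ lies in $[f(u),f(v))$. Since $0\le f\le I$, such $t\in(0,1)$ have total measure $\min\{1,(f(v)-f(u))_+\}$. This is one minus the clipped loss. Therefore $R^\circ=\int_0^1c(h_t)\,dt$, and likewise for $R^\circ_{\rm emp}$.

Adding the summand for $d$ and applying data processing, as in (5), gives

$$K(f\|\kappa\pi)\le F\,{\rm KL}(p\|q)+F\ln(F/\kappa)-F+\kappa\le\kappa\big({\rm KL}(p\|q)+1\big).$$

By Lemma 4,

$$\int_0^1\ln\frac1{\nu_t(h_t)}\,dt=\int_0^I\ln\frac1{\nu_t^{\kappa\pi}(\{f>t\})}\,dt\le2K(f\|\kappa\pi)+\tfrac43\kappa\le2\kappa\big({\rm KL}(p\|q)+2\big).$$

Lemma 3 with $M=1$ gives the first claim. The second follows from $\sqrt{2R^\circ T/m}\le R^\circ/2+T/m$. □

The complexity term is linear in the inverse margin $\kappa$. Margin bounds for general convex combinations of classifiers are quadratic in the inverse margin (Schapire et al., 1998), and are tight in that setting (Larsen & Schalburg, 2025). The saving is possible here because a comparison of two scores is determined by level sets.

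## 6. Conclusion

For a fixed teleport probability, we determined the worst-case generalization gap of NetRank up to constants, as a function of sample size, regularization weight, confidence and risk. The cost of weak regularization is proportional to the risk, until it saturates at $\sqrt{R\ln(e/R)/m}$. Our lower bound is a worst case over graphs, so particular graphs may admit smaller gaps. We do not claim optimal dependence on $\alpha$ or on the top score $M$, or optimality of the margin bound.

## References

Agarwal, A., & Chakrabarti, S. (2007). Learning random walks to rank nodes in graphs. *ICML*.

Agarwal, A., Chakrabarti, S., & Aggarwal, S. (2006). Learning to rank networked entities. *SIGKDD Conference*.

Ambroladze, A., Parrado-Hernández, E., & Shawe-Taylor, J. (2006). Tighter PAC-Bayes bounds. *NIPS*.

Bartlett, P. L., & Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, *3*, 463–482.

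Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., & Ullman, J. (2016). Algorithmic stability for adaptive data analysis. *STOC*.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*, *24*, 377–380.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

Bousquet, O., & Elisseeff, A. (2002). Stability and generalization. *JMLR*, *2*, 499–526.

Bousquet, O., Klochkov, Y., & Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.

Brin, S., & Page, L. (1998). The anatomy of a large-scale hypertextual web search engine. *WWW Conference*.

Catoni, O. (2007). *PAC-Bayesian supervised classification: The thermodynamics of statistical learning*. IMS. arXiv:0712.0248.

Chen, G., & Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, *3*, 538–543.

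Dewasurendra, P. (2026). The sharp tail of uniform stability. arXiv:2608.24098.

Feldman, V., & Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*.

Larsen, K. G., & Schalburg, N. (2025). Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.

Li, Y., Long, P. M., & Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, *62*, 516–527.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical programming: The state of the art*. Springer.

McAllester, D. (2003). Simplified PAC-Bayesian margin bounds. *COLT*.

Nguyen-Cung, T., & Nguyen, B. T. (2026a). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.

Nguyen-Cung, T., & Nguyen, B. T. (2026b). Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677.

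Rivasplata, O., Kuzborskij, I., Szepesvári, C., & Shawe-Taylor, J. (2020). PAC-Bayes analysis beyond the usual bounds. *NeurIPS*.

Schapire, R. E., Freund, Y., Bartlett, P., & Lee, W. S. (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, *26*, 1651–1686.

Srebro, N., Sridharan, K., & Tewari, A. (2010). Smoothness, low noise and fast rates. *NIPS*.
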